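# SHARP STABILITY OF TWO-STAGE STOCHASTIC PROGRAMS WITH QUADRATIC RECOURSE: THE THRESHOLD OF $2s+1$ NEGATIVE EIGENVALUES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two-stage stochastic programs with quadratic recourse, a fixed recourse matrix and bounded feasible sets. The data are affine in a random vector with values in a closed convex set $\Xi\subset\mathbb R^s$ with nonempty interior. Chen and Han bounded the change of the optimal value by the Fortet-Mourier metric $\zeta_3$. We first replace $\zeta_3$ by a homogeneous metric, which is equivalent to it when $\Xi$ is bounded and strictly smaller in order otherwise. We then study the largest change of the optimal value over programs with bounded data and Hoffman constant, with any number of variables and constraints, whose recourse Hessians have at most $k$ negative eigenvalues. We prove that, for a suitable bound on the data, this quantity is equivalent to the homogeneous metric for all pairs of distributions if and only if $\Xi$ contains no line and $k\ge 2s+1$. In particular, the estimate of Chen and Han can be reversed if and only if $\Xi$ is bounded and $k\ge 2s+1$.

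## 1. Introduction

The distribution in a stochastic program is usually estimated from data or replaced by finitely many scenarios. Stability theory bounds the resulting error by a probability metric, and scenario reduction methods choose the approximation by minimizing that metric [4]. It therefore matters whether the metric measures the true worst-case error or only majorizes it.

We study this question for the model of Chen and Han [2]:

$$\vartheta(P)=\min\Big\{\tfrac12x^TGx+c^Tx+\int_\Xi\Phi(x,\xi)\,P(d\xi):\ x\in X\Big\},\tag{1}$$

$$\Phi(x,\xi)=\min\Big\{\tfrac12z^TH(\xi)z+u(\xi)^Tz:\ Wz\le h(\xi)-T(\xi)x,\ z\in\mathbb R^m\Big\}.\tag{2}$$

Here $X$ is a polyhedron, and $H,u,h,T$ are affine in $\xi\in\mathbb R^s$. The matrix $H(\xi)$ is symmetric and may be indefinite. When the feasible sets are nonempty and bounded, Theorem 6 of [2] gives

$$|\vartheta(P)-\vartheta(Q)|\le L\,\zeta_3(P,Q)\tag{3}$$

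for $Q$ near $P$, where $\zeta_3$ is the Fortet-Mourier metric of order three.

Estimates of this kind were developed for linear recourse in [11, 13], and for random recourse matrices in [5, 15]. Positive definite quadratic recourse was treated in [14]. Rachev and Römisch [11] start from the minimal information distance of a given program and enlarge its class of integrands to obtain a canonical metric. Henrion and Römisch [6] return to the smaller distance for scenario generation, and Peyrousset and Tran [10] use problem-dependent transport costs. For a fixed Hessian, Nouiehed, Pang and Razaviyayn [9] show that indefinite quadratic recourse functions are differences of convex functions. To our knowledge, it has not been determined when the enlargement to a Fortet-Mourier metric loses only a constant factor, uniformly over programs with bounded data.

We answer this question for (1)-(2). Let $d_{k,\Lambda}(P,Q)$ be the supremum of $|\vartheta(P)-\vartheta(Q)|$ over programs whose data and Hoffman constant are bounded by $\Lambda$ and whose Hessians have at most $k$ negative eigenvalues. Let $\Xi$ be closed and convex with nonempty interior. We introduce a metric $\hat\zeta_3\le5\zeta_3$ and prove the following.

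- The estimate $d_{k,\Lambda}\le5\Lambda^5\hat\zeta_3$ always holds. If $\Xi$ is unbounded, it improves (3) by an arbitrarily large factor on suitable pairs.
- If $\Xi$ contains no line, $k\ge2s+1$ and $\Lambda$ is large enough, then $d_{k,\Lambda}\ge c_s\hat\zeta_3$ for *every* pair of distributions. No further improvement of the metric is then possible.
- If $k\le2s$, or if $\Xi$ contains a line, then $d_{k,\Lambda}/\hat\zeta_3$ takes arbitrarily small values, whatever $\Lambda$ is.

The third statement includes linear and convex quadratic recourse. Thus it is the indefiniteness admitted in [2] that can make (3) sharp.

The threshold comes from Sard's theorem. Our construction uses a Cantor set of the kind found in the counterexamples of Whitney [16] and Kaufman [8], together with a concave penalty, a device that goes back at least to Raghavachari [12]. The obstruction starts from an endpoint form of Sard's theorem of the type proved by Bates [1]. That alone shows only that some Lipschitz functions are far from all recourse functions. To bound $d_{2s,\Lambda}$ we must also control averages of recourse functions, and we do this by a multiscale argument.

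Section 2 introduces the metric and proves the upper estimate. Section 3 proves the matching lower bound. Section 4 shows that its hypotheses are necessary, and Section 5 concludes.

## 2. Continuity of the recourse function and a homogeneous metric

Throughout, $\Xi\subset\mathbb R^s$ is closed and convex with nonempty interior. We write $\|\cdot\|$ for the maximum norm, $|\cdot|$ for the Euclidean and spectral norms, and $\omega(\xi)=\max\{1,\|\xi\|\}$. We assume:

**(A1)** $X$ is nonempty and bounded, and (2) is feasible for all $(x,\xi)\in X\times\Xi$.

**(A2)** $Wz\le0$ implies $z=0$.

**(A3)** All distributions are Borel probability measures on $\Xi$ with finite third moments.

**Remark 1.** Condition (A2) is equivalent to the boundedness assumption of [2], and it implies the dual feasibility assumed there. Feasibility is required in [2] for all $x$. Our examples have $T=0$, so they satisfy this requirement too.

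Let $\beta(W)$ be the Hoffman constant [7]. This is the least number such that, whenever $Wz\le h$ and the system $Wz'\le h'$ is consistent, the latter has a solution with $|z-z'|\le\beta(W)\|h-h'\|$.

For $\Lambda\ge1$, let $\mathcal C(k,\Lambda)$ be the class of programs satisfying (A1)-(A2) for which $H(\xi)$ has at most $k$ negative eigenvalues at each $\xi\in\Xi$, $\beta(W)\le\Lambda$, and

$$|H(\xi)|,\ |u(\xi)|,\ \|h(\xi)-T(\xi)x\|\le\Lambda\,\omega(\xi)\qquad(\xi\in\mathbb R^s,\ x\in X).$$

The numbers of variables and constraints are unrestricted. Let $\mathcal R(k,\Lambda)$ be the set of recourse functions $\Phi(x,\cdot)$, $x\in X$, of these programs. Then

$$d_{k,\Lambda}(P,Q):=\sup_{\mathcal C(k,\Lambda)}|\vartheta(P)-\vartheta(Q)|=\sup_{\Phi\in\mathcal R(k,\Lambda)}\Big|\int\Phi\,d(P-Q)\Big|.\tag{4}$$

Indeed, two minima differ by at most the uniform distance between their objectives. Conversely, we can absorb a fixed $x$ into $h$ and take $X=\{0\}$ and $T=0$. From now on we suppress $x$.

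Recall that $\zeta_p(P,Q)$ is the supremum of $|\int g\,d(P-Q)|$ over functions satisfying

$$|g(\xi)-g(\xi')|\le\max\{\omega(\xi),\omega(\xi')\}^{p-1}\|\xi-\xi'\|.$$

Let $\hat{\mathcal F}_3$ consist of the functions $g(\xi)=\tilde g(1,\xi)$, where

$$\tilde g(y)=\|y\|^3\psi(y/\|y\|),\qquad \psi:\mathbb R^{s+1}\to[-1,1]\ \text{is 1-Lipschitz}.$$

The *homogeneous metric* is

$$\hat\zeta_3(P,Q)=\sup_{g\in\hat{\mathcal F}_3}\Big|\int g\,d(P-Q)\Big|.$$

With $M=\max\{\|y\|,\|y'\|\}$, the unit vectors $y/\|y\|$ and $y'/\|y'\|$ differ by at most $2\|y-y'\|/M$. Hence

$$|\tilde g(y)-\tilde g(y')|\le5M^2\|y-y'\|.\tag{5}$$

**Proposition 1.**

(i) $\hat\zeta_3\le5\zeta_3$.

(ii) For each $R\ge1$ there is $c_R>0$ such that $\hat\zeta_3\ge c_R\zeta_3$ for distributions supported in $\{\|\xi\|\le R\}$.

(iii) If $\Xi$ is unbounded, then $\inf_{P\ne Q}\hat\zeta_3(P,Q)/\zeta_3(P,Q)=0$.

**Proof.** Part (i) follows from (5).

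For (ii), the map $\xi\mapsto\bar\xi=(1,\xi)/\omega(\xi)$ is bi-Lipschitz on $\{\|\xi\|\le R\}$. Let $g$ be a test function for $\zeta_3$, normalized to vanish at a point of this set. There $g/\omega^3$ is a bounded Lipschitz function of $\bar\xi$, with constants depending only on $R$. It extends to $\mathbb R^{s+1}$ with the same constants.

For (iii), take a ray $\xi_t=\xi_0+te$ in $\Xi$ with $\|e\|=1$, and put

$$P_t=\tfrac78\delta_{\xi_0}+\tfrac18\delta_{\xi_{2t}},\qquad Q_t=\delta_{\xi_t}.$$

For $g\in\hat{\mathcal F}_3$ we have $g(\xi_{2t})/8=\tilde g(\frac12,\frac12\xi_0+te)$. So (5) gives $\hat\zeta_3(P_t,Q_t)=O(t^2)$ as $t\to\infty$. The test function $\frac13\min\{\|\xi\|,t\}^3$ gives $\zeta_3(P_t,Q_t)\ge\frac7{24}t^3-O(t^2)$. □

**Theorem 1.** For all $k$ and $\Lambda$ we have $\mathcal R(k,\Lambda)\subset5\Lambda^5\hat{\mathcal F}_3$. Consequently, $d_{k,\Lambda}\le5\Lambda^5\hat\zeta_3$.

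**Proof.** Let $\tilde H,\tilde u,\tilde h$ be the linear maps on $\mathbb R^{s+1}$ whose values at $(1,\xi)$ are $H(\xi),u(\xi),h(\xi)$. Their norms are at most $\Lambda$. Rescaling $z$ by $\omega(\xi)$ gives $\Phi(\xi)=\omega(\xi)^3V(\bar\xi)$, where

$$V(y)=\min\{\tfrac12z^T\tilde H(y)z+y_0\tilde u(y)^Tz:\ Wz\le\tilde h(y)\}$$

and $y_0$ is the first coordinate of $y$. By (A2) and the Hoffman bound, feasible points satisfy $|z|\le\Lambda^2$. So $|V|\le2\Lambda^5$.

Let $y=\bar\xi$, $y'=\bar\xi'$ and $d=\|y-y'\|$. An optimal point for $y$ is within $\Lambda^2d$ of a feasible point for $y'$. Therefore

$$V(y')-V(y)\le(\Lambda^3+\Lambda)\Lambda^2d+(\tfrac12\Lambda^5+2\Lambda^3)d\le5\Lambda^5d.$$

By symmetry, $V$ is $5\Lambda^5$-Lipschitz. Extend it to $\mathbb R^{s+1}$ and apply (4). □

## 3. Sharpness with $2s+1$ negative eigenvalues

In this section $k=2s+1$ and $\Xi$ contains no line. The closed cone generated by $\{1\}\times\Xi$ is then pointed. Hence there are an affine function $\chi$ and a number $R_\Xi\ge1$ with

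$$\chi\ge\omega\ \text{ on }\Xi,\qquad|\chi|\le R_\Xi\,\omega\ \text{ on }\mathbb R^s.$$

For bounded $\Xi$ we can take $\chi$ constant. For $\Xi=\mathbb R^s_+$ we can take $\chi=1+\sum_i\xi_i$. The points $\theta(\xi)=(1,\xi)/\chi(\xi)$, $\xi\in\Xi$, lie in a set $\Theta$ that is the intersection of $[-1,1]^{s+1}$ with a hyperplane.

**Lemma 1.** There are $\varepsilon_s\in(0,\frac12]$, depending only on $s$, and a map $b:\Theta\to[0,\frac1{2k}]^k$ such that

$$|b(\theta)-b(\theta')|^2\ge12\varepsilon_s\|\theta-\theta'\|\qquad(\theta,\theta'\in\Theta).$$

**Proof.** Delete a coordinate in which the normal of the hyperplane has the largest modulus. This reduces distances by a factor of at most $s$. After rescaling, it suffices to construct a map from $[0,1)^s$ to $[0,1]^k$ satisfying such an inequality with some positive constant.

Expand the coordinates of a point in base $2^k$. Its $j$-th digits form an element of $\{0,\dots,2^k-1\}^s$. A fixed bijection turns this element into a vector $n_j\in\{0,\dots,2^s-1\}^k$. With $\varrho=2^{-k/2}$, send the point to $\sum_{j\ge1}\varrho^jn_j$. This sum lies in $[0,1]^k$ because $2^s\varrho=2^{-1/2}<1$.

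If two expansions first differ at position $j$, the points are at distance at most $\varrho^{2j-2}$. Their images differ in some coordinate by at least

$$\varrho^j-(2^s-1)\frac{\varrho^{j+1}}{1-\varrho}=\varrho^j\,\frac{1-2^s\varrho}{1-\varrho}\ge\frac{\varrho^j}4.$$

This proves the inequality with the constant $\varrho^2/16$. □

**Theorem 2.** Suppose that $\Xi$ contains no line, and let $\Lambda_0=\max\{8s+7,\,6R_\Xi\}$. Then, for all $P$ and $Q$,

$$d_{2s+1,\Lambda_0}(P,Q)\ge\frac{\varepsilon_s}5\,\hat\zeta_3(P,Q).$$

It suffices to use programs with $m=2s+2$, $u=0$, $T=0$ and $H(\xi)=2\chi(\xi)\operatorname{diag}(-I_{2s+1},1)$.

**Proof.** Write $\varepsilon=\varepsilon_s$, and let $\varphi:\Theta\to[1,2]$ be $\varepsilon$-Lipschitz. We show that $\chi(\xi)^3\varphi(\theta(\xi))^2$ is a limit of recourse functions.

*Step 1: a polyhedral majorant.* Let $\theta_1,\dots,\theta_N$ be a $\delta$-net of $\Theta$. Put

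$$b_i=b(\theta_i),\qquad e_i=\big(\sqrt{1-|b_i|^2},\,b_i\big),\qquad t_i=\frac{\varphi(\theta_i)}{\sqrt{1-|b_i|^2}},\qquad a_i=t_ib_i.$$

Then $|e_i|=1$, $1\le t_i\le3$, $\mathbf 1^Ta_i\le\frac32$ and $t_ie_i=(\varphi(\theta_i),a_i)$. For a probability vector $\lambda$, let $t_\lambda,\theta_\lambda,a_\lambda,\varphi_\lambda$ be the $\lambda$-averages of $t_i,\theta_i,a_i,\varphi(\theta_i)$. On $\mathbb R^{s+1}\times\mathbb R^k$ define

$$\Gamma(\theta,a)=\min_\lambda\big\{t_\lambda+\varepsilon\|\theta-\theta_\lambda\|+\mathbf 1^T(a-a_\lambda)^+\big\}.$$

We claim that

$$\Gamma(\theta,a)\ge|(\varphi(\theta),a)|\qquad(\theta\in\Theta,\ a\ge0).\tag{6}$$

Fix $\lambda$ and set $y=(\varphi_\lambda,a_\lambda)=\sum_i\lambda_it_ie_i$. By Lemma 1,

$$t_\lambda^2-|y|^2=\tfrac12\sum_{i,j}\lambda_i\lambda_jt_it_j|e_i-e_j|^2\ge6\varepsilon\sum_{i,j}\lambda_i\lambda_j\|\theta_i-\theta_j\|\ge6\varepsilon\sum_i\lambda_i\|\theta_i-\theta_\lambda\|.$$

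Since $t_\lambda+|y|\le6$, it follows that

$$t_\lambda+\varepsilon\|\theta-\theta_\lambda\|\ge|y|+\varepsilon\sum_i\lambda_i\|\theta-\theta_i\|\ge|y|+|\varphi(\theta)-\varphi_\lambda|.$$

Also $0\le a\le a_\lambda+(a-a_\lambda)^+$, so

$$|(\varphi(\theta),a)|\le|y|+|\varphi(\theta)-\varphi_\lambda|+\mathbf 1^T(a-a_\lambda)^+.$$

These two inequalities give (6).

For $\theta\in\Theta$, let

$$V(\theta)=\min\{t^2-|a|^2:\ a\ge0,\ t\ge\Gamma(\theta,a),\ t+\mathbf 1^Ta\le6\}.$$

By (6), $V\ge\varphi^2$. If $\|\theta-\theta_i\|\le\delta$, the point $a=a_i$, $t=t_i+\varepsilon\|\theta-\theta_i\|$ is feasible, and its value is at most $\varphi(\theta_i)^2+7\varepsilon\delta$. Hence

$$\varphi^2\le V\le\varphi^2+6\delta\quad\text{on }\Theta.\tag{7}$$

*Step 2: the recourse problem.* The function $\Gamma$ is finite, convex and polyhedral. Write

$$\Gamma(\theta,a)=\max_j\,(p_j^Ta+q_j^T\theta+r_j),$$

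where each piece is active on an open set. The definition of $\Gamma$ shows that $p_j\in[0,1]^k$ and $\|q_j\|_1\le\varepsilon$. Moreover, $\Gamma$ differs by at most $5$ from $\varepsilon\|\theta\|+\mathbf 1^Ta^+$, and the latter function dominates the linear part of every piece. Evaluating at a point where piece $j$ is active gives $r_j\ge-5$. Evaluating at the origin gives $r_j\le5$.

Consider the following problem in $z=(a,t)$:

$$\begin{aligned}\min\quad&\chi(\xi)\,(t^2-|a|^2)\\ \text{s.t.}\quad&-a\le0,\\ &p_j^Ta-t\le-q_j^T(1,\xi)-r_j\chi(\xi)\quad\text{for all }j,\\ &t+\mathbf 1^Ta\le6\chi(\xi).\end{aligned}\tag{8}$$

It has the form (2). Rescaling $z$ by $\chi(\xi)$ shows that it is feasible on $\Xi$, with value $\chi(\xi)^3V(\theta(\xi))$. Condition (A2) holds because $p_j\ge0$. The Hessian and the right-hand side are bounded by $6R_\Xi\,\omega(\xi)$.

*Step 3: the Hoffman constant.* Suppose that $(a,t)$ solves

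$$a\ge\alpha,\qquad p_j^Ta-t\le\eta_j\ \text{ for all }j,\qquad t+\mathbf 1^Ta\le\gamma.$$

Let $(\alpha',\eta',\gamma')$ be a consistent right-hand side at distance $d$ from $(\alpha,\eta,\gamma)$. The point

$$z'=\big(a+\alpha'-\alpha,\ t+(k+1)d\big)$$

satisfies the first two groups of new constraints. It violates the last constraint by at most $(2k+2)d$.

Because $p_j\ge0$, the first two groups have a componentwise least solution, namely

$$z^*=\big(\alpha',\ \max_j(p_j^T\alpha'-\eta_j')\big).$$

By consistency, $z^*$ also satisfies the last constraint. Along the segment from $z'$ to $z^*$, the first two groups remain valid, and $t+\mathbf 1^Ta$ decreases by exactly the $\ell_1$-distance travelled. So there is a feasible point within $\ell_1$-distance $(2k+1)d+(2k+2)d$ of $(a,t)$. Thus $\beta(W)\le4k+3=8s+7$, and (8) defines a program in $\mathcal C(2s+1,\Lambda_0)$.

*Step 4: conclusion.* Let $g\in\hat{\mathcal F}_3$. Then $g(\xi)=\chi(\xi)^3\tilde g(\theta(\xi))$. On $\Theta$, the function $\tilde g$ is bounded by $1$ and is $5$-Lipschitz by (5). Apply the construction to $\varphi_\pm=(2\pm\varepsilon\tilde g/5)^{1/2}$ and let $\delta\to0$. By (7), (A3) and (4),

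$$\Big|\int\big(2\chi^3\pm\tfrac\varepsilon5g\big)\,d(P-Q)\Big|\le d_{2s+1,\Lambda_0}(P,Q)$$

for both signs. Subtract the two integrals and take the supremum over $g$. □

**Remark 2.** Let $\Xi$ contain no line, and let $\rho$ be any distance for which $|\vartheta(P)-\vartheta(Q)|\le\rho(P,Q)$ throughout $\mathcal C(2s+1,\Lambda_0)$. Theorem 2 gives $\rho\ge\varepsilon_s\hat\zeta_3/5$.

The theorem also limits scenario generation. Let $P$ be uniform on $\Xi=[0,1]^s$, and let $Q$ have $N$ atoms. The distance to the atoms belongs to $\hat{\mathcal F}_3$, and it exceeds $N^{-1/s}/4$ on at least half of the cube. Hence $d_{2s+1,\Lambda_0}(P,Q)\ge\varepsilon_sN^{-1/s}/40$ for every choice of scenarios and weights. The programs that force this error all have the same deterministic objective.

## 4. Necessity of the threshold

We now prove that no bound on the data can compensate for the loss of one negative eigenvalue.

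**Theorem 3.** For every $\Lambda\ge1$ and every cube in $\Xi$,

$$\inf\frac{d_{2s,\Lambda}(P,Q)}{\zeta_1(P,Q)}=0,$$

where the infimum is over distinct $P,Q$ supported in that cube.

An affine change of $\xi$ by a translation and a dilation changes $\Lambda$ and $\zeta_1$ only by constant factors. We may therefore assume that $\Xi\supset[-1,2]^s$ and construct $P,Q$ on $I=[0,1]^s$.

For a program in $\mathcal C(2s,\Lambda)$, let $f(z,\xi)$ be the objective of (2). Let $z(\xi)$ be any optimal solution, and let $w(\xi)$ be the gradient of the affine function $f(z(\xi),\cdot)$. By Theorem 1 and its proof, there is $L=L(s,\Lambda)\ge1$ which bounds, on $[-1,2]^s$, the quantities $|H(\xi)|$, $|z(\xi)|$, $\|w(\xi)\|_1$ and the Lipschitz constants of $H$ and $\Phi$. Below, $\operatorname{vol}$ denotes outer Lebesgue measure.

The first lemma is the endpoint Sard-type statement that we need (compare [1]). We include its short proof.

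**Lemma 2.** Given $c,\varepsilon>0$, there is $\tau>0$ with the following property. Suppose that $E\subset I$ and that $a:E\to\mathbb R^{2s}$ satisfies $|a|\le L$ and

$$|a(\xi)-a(\xi')|^2\ge c\|\xi-\xi'\|\quad\text{whenever }\|\xi-\xi'\|\ge\tau.$$

Then $\operatorname{vol}E\le\varepsilon$.

**Proof.** Otherwise there are such sets $E_n$ with $\tau_n\to0$ and $\operatorname{vol}E_n>\varepsilon$. Along a subsequence, the closures of the graphs converge in the Hausdorff metric. On the limit set the inequality holds for all pairs. Hence there are a compact set $A\subset\mathbb R^{2s}$ and a map $F:A\to I$ with

$$\|F(a)-F(a')\|\le|a-a'|^2/c.$$

Every neighborhood of the compact set $F(A)$ contains some $E_n$, so $\operatorname{vol}F(A)\ge\varepsilon$.

Fix an integer $M$. Tile $\mathbb R^{2s}$ by cubes of side $\delta$, and divide each into $M^{2s}$ equal subcubes. Call a cube *full* if all its subcubes meet $A$. Two points of $A$ in a full cube are joined by a chain of $O(M)$ points of $A$ with steps $O(\delta/M)$. Their images are therefore at distance $O(\delta^2/M)$. The $O(\delta^{-2s})$ full cubes contribute $O(M^{-s})$ to $\operatorname{vol}F(A)$.

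Every other cube meeting $A$ contains a subcube that is disjoint from $A$ and lies within $O(\delta)$ of it. Since $A$ is compact, the number of these cubes is $o(\delta^{-2s})$ as $\delta\to0$. Each contributes $O(\delta^{2s})$. Letting $\delta\to0$ and then $M\to\infty$ gives $\operatorname{vol}F(A)=0$, a contradiction. □

For $0<\tau\le1$, $\xi\in I$ and $\|v\|=1$, put

$$\sigma_\xi(v)=\sup_{0<t\le\tau}\frac{\Phi(\xi+tv)-\Phi(\xi)}t.$$

This function of $v$ is bounded by $L$ and is $L$-Lipschitz. Define

$$K(\eta,\tau)=\{\xi\in I:\ \sigma_\xi(v)+\sigma_\xi(-v)\ge\eta\ \text{ for all }\|v\|=1\}.$$

This set consists of the points at which $\Phi$ bends upward in every direction at scales at most $\tau$. The scale may depend on the direction.

**Lemma 3.** Given $\eta,\varepsilon>0$, there is $\tau\in(0,1]$ such that $\operatorname{vol}K(\eta,\tau)\le\varepsilon$ for all $\Phi\in\mathcal R(2s,\Lambda)$.

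**Proof.** By the Arzelà-Ascoli theorem, $K(\eta,\tau)$ splits into at most $M=M(s,L,\eta)$ classes such that, within each class,

$$\sup_v|\sigma_\xi(v)-\sigma_{\xi'}(v)|\le\eta/4,\qquad\|w(\xi)-w(\xi')\|_1\le\eta/8.$$

Take $\xi,\xi'$ in one class with $d=\|\xi'-\xi\|\ge\tau$. Put $v=(\xi'-\xi)/d$, $\Delta z=z(\xi')-z(\xi)$ and $\Delta w=w(\xi')-w(\xi)$. For $t\in[0,1]$, the point $z(\xi)+t\Delta z$ is feasible at $\xi_t=\xi+tdv$. Expanding its objective value gives

$$\Phi(\xi_t)\le(1-t)\Phi(\xi)+t\Phi(\xi')-t(1-t)\big[\tfrac12\Delta z^TH(\xi_t)\Delta z+d\,\Delta w^Tv\big].$$

Let $N=\max\{0,\,-\Delta z^TH(\xi)\Delta z,\,-\Delta z^TH(\xi')\Delta z\}$. Since $H$ is affine, the bracket is at least $-N/2-\eta d/8$. Hence

$$\sigma_\xi(v)\le\frac{\Phi(\xi')-\Phi(\xi)}d+\frac N{2d}+\frac\eta8.$$

Add the corresponding inequality for $\sigma_{\xi'}(-v)$. The left-hand sides sum to at least $3\eta/4$, so

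$$N\ge\eta d/2.\tag{9}$$

The negative eigenspace of $H(\xi)$ may vary discontinuously. To deal with this, we choose recursively numbers $1=\gamma_0>\gamma_1>\dots>\gamma_{2s+1}>0$ with $\gamma_{i+1}\le\gamma_i/2$. At every $\xi$, at least one of the $2s+1$ intervals $(-\gamma_i,-\gamma_{i+1})$ contains no eigenvalue of $H(\xi)$.

Fix $i$ and a class, and let $E$ be the set of its points for which the $i$-th interval contains no eigenvalue. For $\xi\in E$, let $\Pi(\xi)$ be the spectral projection of $H(\xi)$ for $(-\infty,-\gamma_i]$. Its rank is at most $2s$, and

$$-\Delta z^TH(\xi)\Delta z\le L|\Pi(\xi)\Delta z|^2+4L^2\gamma_{i+1}.$$

Put $\tau_i=16L^2\gamma_{i+1}/\eta$ and $\kappa=(\eta/4L)^{1/2}$. We will take $\tau\le\tau_i$. If $\xi,\xi'\in E$ and $d\ge\tau_i$, then (9) gives, after interchanging the two points if necessary,

$$|\Pi(\xi)\Delta z|\ge\kappa\sqrt d.\tag{10}$$

We use the Davis-Kahan theorem [3] in the following form. If the spectra of two symmetric matrices $H,H'$ both avoid an open interval of length $\gamma$, then their spectral projections for the half-line below it differ by at most $2|H-H'|/\gamma$. Thus, on $E$,

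$$|\Pi(\xi)-\Pi(\xi')|\le4L\|\xi-\xi'\|/\gamma_i.$$

Partition $I$ into cubes of side $\rho_i$, chosen so that $4L\rho_i/\gamma_i\le\frac12$ and $4L^2\sqrt{\rho_i}/\gamma_i\le\kappa/4$. In each cube meeting $E$, fix a point $\xi_0\in E$ and define

$$a(\xi)=\Pi(\xi_0)\Pi(\xi)z(\xi).$$

This map is bounded by $L$ and takes values in a space of dimension at most $2s$. For two points of $E$ in the cube with $d\ge\tau_i$, (10) gives

$$|a(\xi)-a(\xi')|\ge\tfrac12|\Pi(\xi)\Delta z|-4L^2d/\gamma_i\ge\tfrac14\kappa\sqrt d.$$

The number $\rho_i$ does not depend on $\gamma_{i+1}$. By Lemma 2, we can therefore choose $\gamma_{i+1}$ so small that the part of $E$ in each cube has measure at most $\varepsilon\rho_i^s/(M(2s+1))$. These choices do not depend on the program. Set $\tau=\min\{1,\tau_{2s}\}$, and sum over cubes, classes and $i$. □

Lemma 3 says that, at most points, $\Phi$ has a direction in which it hardly bends upward at any small scale. We exploit this by testing $\Phi$ against waves with many directions and many scales.

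**Proof of Theorem 3.** Fix an integer $D\ge\max\{s,2\}$ and a multiple $J$ of $D$. For $1\le j\le J$, put

$$n_j=(1,\theta_j,\dots,\theta_j^{s-1}),\qquad\theta_j=(j\bmod D)/D.$$

Any $s$ of these vectors with distinct $\theta_j$ are linearly independent. By compactness there is $\kappa_D>0$ such that, for every $\|v\|=1$,

$$\kappa_D\le|n_j^Tv|\le s\quad\text{for all but at most }sJ/D\text{ indices }j.\tag{11}$$

Let $B$ be a large integer. Put $\lambda_j=B^{-2j-1}$ and $\phi_j(\xi)=2\pi n_j^T\xi/\lambda_j$. For Lipschitz $g$, define

$$\ell(g)=\sum_{j=1}^J\int_I\partial_1g\,\cos\phi_j\,d\xi.$$

Integration by parts shows that $\ell$ is a finite signed measure on $I$ of total mass zero. It is nonzero by Step 4 below. Thus $\ell=\alpha(P-Q)$ for some $\alpha>0$ and distributions $P,Q$ on $I$.

In what follows, $o(1)$ refers to $B\to\infty$ with $D,J$ fixed, uniformly over $\Phi\in\mathcal R(2s,\Lambda)$. The letter $C$ denotes constants depending only on $s,L,D$. Let $\mathbb E$ be integration over $I$. Let $\mathbb E_j$ be averaging over the grid cubes of side $B^{-2j}$, which we call cubes of level $j$. Put

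$$e_j=\exp(-\mathrm i\phi_j),\qquad c_j=\mathbb E_j[e_j\,\partial_1\Phi].$$

Then $|\ell(\Phi)|\le\mathbb E\sum_j|c_j|$.

*Step 1: square summability.* A cube of level $j$ contains exactly $B$ periods of $e_j$ in the first coordinate, so $\mathbb E_je_j=0$. On a cube of level $j+1$, the oscillation of $e_j$ is $o(1)$. With $m_j=\mathbb E_j\partial_1\Phi$, we obtain

$$c_j=\mathbb E_j[(m_{j+1}-m_j)e_j]+o(1).$$

Orthogonality of martingale differences now gives

$$\mathbb E\sum_j|c_j|^2\le L^2+o(1).\tag{12}$$

*Step 2: comparison with second differences.* For $\|v\|=1$, put $y=\lambda_jv/(2s)$ and

$$\Delta_{j,v}(\xi)=\frac{\Phi(\xi+y)+\Phi(\xi-y)-2\Phi(\xi)}{\|y\|}.$$

Then $|\Delta_{j,v}|\le2L$. Translation by $\pm y$ changes only a fraction $O(1/B)$ of a cube of level $j$. Hence

$$\|y\|\,\mathbb E_j[e_j\,\partial_1\Delta_{j,v}]=-4\sin^2\Big(\frac{\pi n_j^Tv}{2s}\Big)c_j+o(1).$$

Integration by parts shows that the left-hand side also equals $(\pi\mathrm i/s)\mathbb E_j[e_j\Delta_{j,v}]+o(1)$.

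Furthermore, $\Delta_{j,v}$ is the difference between a function bounded by $L$ and its translate by $y$. So $\mathbb E_j\Delta_{j,v}=o(1)$, and $\mathbb E_j|\Delta_{j,v}|=2\,\mathbb E_j\Delta_{j,v}^++o(1)$. For the indices satisfying (11), we conclude that

$$|c_j|\le C\,\mathbb E_j\Delta_{j,v}^++o(1).$$

Set $\eta=1/J$. Call a cube of level $j+1$ *$(j,v)$-marked* if $\Delta_{j,v}\ge2\eta$ throughout it. Let $p_{j,v}$ be the fraction of the current cube of level $j$ that is covered by such cubes. The oscillation of $\Delta_{j,v}$ on a cube of level $j+1$ is $o(1)$. So $\Delta_{j,v}\le2\eta+o(1)$ on unmarked cubes. For the same indices, it follows that

$$|c_j|\le C(\eta+p_{j,v})+o(1).\tag{13}$$

*Step 3: the upper bound.* Let $\mathcal V$ be an $\eta/(2L)$-net of the unit sphere with at most $(CJ)^s$ elements. For $v\in\mathcal V$, let $U_v$ be the set of points that lie in no $(j,v)$-marked cube for any $j\le J$. Put $U=\bigcup_{v\in\mathcal V}U_v$.

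Take $\tau$ from Lemma 3 with $\varepsilon=\eta=1/J$, and let $B$ be so large that $\lambda_1\le\tau$. If $\xi\in I\setminus U$, then $\sigma_\xi(v)+\sigma_\xi(-v)\ge2\eta$ for all $v\in\mathcal V$. By the Lipschitz property of $\sigma_\xi$, this implies $\xi\in K(\eta,\tau)$. Hence

$$\operatorname{vol}(I\setminus U)\le1/J.\tag{14}$$

Since $(1-p)e^p\le1$, successive conditioning on levels $J,J-1,\dots,1$ gives

$$\mathbb E\Big[\mathbf 1_{U_v}\exp\sum_jp_{j,v}\Big]\le1.$$

For $\xi\in U$, let $v(\xi)$ be the first $v\in\mathcal V$ with $\xi\in U_v$. Put $Y(\xi)=\sum_jp_{j,v(\xi)}(\xi)$ on $U$, and $Y=0$ outside $U$. Then $\mathbb Ee^Y\le1+\#\mathcal V$. Jensen's inequality gives $\mathbb EY\le C\log J$.

At a point of $U$, apply (13) with $v=v(\xi)$ to the indices satisfying (11), and the Cauchy-Schwarz inequality to the other indices. This yields

$$\sum_j|c_j|\le C(1+Y)+\Big(\frac{sJ}D\Big)^{1/2}\Big(\sum_j|c_j|^2\Big)^{1/2}+o(1).$$

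Outside $U$ the sum is at most $LJ$. Integrating, and using (12) and (14), we obtain for large $B$

$$\alpha\,d_{2s,\Lambda}(P,Q)=\sup_\Phi|\ell(\Phi)|\le L\sqrt{sJ/D}+C\log J.\tag{15}$$

*Step 4: a Lipschitz function with a larger integral.* We use a lacunary sum whose terms are switched off when its gradient becomes large. Starting from $S_0=0\in\mathbb R^s$, define functions of $\xi$ by

$$\mu_j=\Big(1-\frac{|S_{j-1}|^2}{4s}\Big)^+,\qquad S_j=S_{j-1}+J^{-1/2}\mu_jn_j\cos\phi_j,$$

and put

$$g=J^{-1/2}\sum_{j=1}^J\frac{\lambda_j}{2\pi}\,\mu_j\sin\phi_j.$$

Since $|n_j|\le\sqrt s$, induction gives $|S_j|\le3\sqrt s$. It also shows that $S_j$ and $\mu_{j+1}$ have Lipschitz constants $O(1/\lambda_j)$. Therefore $\nabla g=S_J+o(1)$ uniformly almost everywhere, and $g$ is $4s$-Lipschitz for large $B$.

If $\psi$ is bounded and has Lipschitz constant $O(1/\lambda_{j-1})$, integration by parts in $\xi_1$ shows that $\mathbb E[\psi\cos\phi_j]$ and $\mathbb E[\psi\cos2\phi_j]$ are $o(1)$. It follows that

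$$\mathbb E|S_j|^2\le\mathbb E|S_{j-1}|^2+s/J+o(1),$$

and hence $\mathbb E\mu_j\ge\frac34-o(1)$. It also follows that $\mathbb E[\mu_i\cos\phi_i\cos\phi_j]$ is $o(1)$ for $i\ne j$, and equals $\frac12\mathbb E\mu_j+o(1)$ for $i=j$. The first coordinate of every $n_j$ is $1$, so $\ell(g)\ge\frac38\sqrt J-o(1)$. For large $B$,

$$\alpha\,\zeta_1(P,Q)\ge\frac{\sqrt J}{12s}.\tag{16}$$

Dividing (15) by (16) gives

$$\frac{d_{2s,\Lambda}(P,Q)}{\zeta_1(P,Q)}\le12s\Big(L\sqrt{\frac sD}+\frac{C\log J}{\sqrt J}\Big).$$

The right-hand side can be made arbitrarily small by choosing first $D$ and then $J$. □

The other hypothesis of Theorem 2 is necessary for a simpler reason.

**Proposition 2.** If $\Xi$ contains a line, then for all $k$ and $\Lambda$ the ratio $d_{k,\Lambda}/\zeta_1$ takes arbitrarily small values on pairs of distributions supported in a fixed segment.

**Proof.** Let $\xi_t=\xi_0+te$ be the line, with $\|e\|=1$, and write $h(\xi_t)=h_0+th_1$. Feasibility for all real $t$ puts both $h_1$ and $-h_1$ in the closed cone $\{Wz+y:\ y\ge0\}$. So there are $z_\pm$ with $Wz_\pm\le\pm h_1$. By (A2), $z_-=-z_+$. Hence $Wz_+=h_1$ and $|z_+|\le\Lambda^2$.

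The feasible set at $\xi_t$ is thus the translate by $tz_+$ of the feasible set at $\xi_0$. Consequently, $t\mapsto\Phi(\xi_t)$ is an infimum of cubic polynomials with uniformly bounded coefficients.

For $0<j<N$, put $D_j(g)=g(\xi_{(j+1)/N})-2g(\xi_{j/N})+g(\xi_{(j-1)/N})$. Then $D_j(\Phi)\le C/N^2$, and telescoping gives $|\sum_jD_j(\Phi)|\le C/N$. So the measure $\ell=\sum_j(-1)^jD_j$, which has total mass zero, satisfies $|\ell(\Phi)|\le C/N$ uniformly in $\Phi$. On the other hand, a 1-Lipschitz function with $g(\xi_{j/N})=(-1)^j/(2N)$ has $|\ell(g)|\ge1$ for $N\ge2$. Normalize $\ell$ to a difference of distributions and let $N\to\infty$. □

We can now state the complete result.

**Theorem 4.** Let $\Xi\subset\mathbb R^s$ be closed and convex with nonempty interior, let $k\ge0$, and assume (A1)-(A3).

(i) There are $\Lambda\ge1$ and $c>0$ such that $d_{k,\Lambda}(P,Q)\ge c\,\hat\zeta_3(P,Q)$ for all $P,Q$ if and only if $\Xi$ contains no line and $k\ge2s+1$.

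(ii) There are $\Lambda\ge1$ and $c>0$ such that $d_{k,\Lambda}(P,Q)\ge c\,\zeta_3(P,Q)$ for all $P,Q$ if and only if $\Xi$ is bounded and $k\ge2s+1$.

**Proof.** The quantity $d_{k,\Lambda}$ is nondecreasing in $k$. Sufficiency in (i) is Theorem 2. Necessity follows from Theorem 3 and Proposition 2, because $\zeta_1\le\zeta_3\le c_R^{-1}\hat\zeta_3$ on a fixed bounded set.

If $\Xi$ is bounded, (ii) follows from (i) and Proposition 1(i)-(ii). If $\Xi$ is unbounded, Theorem 1 and Proposition 1(iii) exclude the inequality in (ii). □

**Remark 3.** Replacing $Q$ by $(1-t)P+tQ$ multiplies $d_{k,\Lambda}$, $\hat\zeta_3$ and $\zeta_3$ by $t$. Theorem 4 is therefore unchanged if only pairs with small $\zeta_3(P,Q)$ are considered, as in [2].

## 5. Conclusions

We have determined how far the optimal value estimate of Chen and Han can be improved, uniformly over their class of programs, when $\Xi$ contains no line. Up to constants, the best possible metric is $\hat\zeta_3$. On bounded sets it is equivalent to $\zeta_3$, and on unbounded sets it gives a strict improvement. The lower bound holds for every pair of distributions once $2s+1$ negative eigenvalues are allowed. It fails with $2s$, however large the bound on the data.

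Three limitations remain. Our lower bound concerns optimal values rather than solution sets. The extremal programs have only $2s+2$ recourse variables, but their number of constraints is not bounded, and our constant $\varepsilon_s$ is exponentially small in $s$. Finally, for $k\le2s$ we show that a smaller distance suffices, but we do not give an explicit description of $d_{k,\Lambda}$.
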